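# Two Rounds Suffice for Noisy Quantum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that a quantum algorithm can recover $n$ bits, each given by a subroutine that errs with constant probability, with $O(n)$ queries made in two parallel rounds. Classically, $O(n)$ noisy queries need $\Omega(\log^* n)$ rounds even to compute OR, as shown by Goyal and Saks [*Theory of Computing*, 2010, 113–134]. We prove that one quantum round is no better than one classical round, and we determine the quantum tradeoff between rounds and noisy queries for every function and every noise level, up to constant factors. The same method performs amplitude estimation to error $\delta$ with $O(1/\delta)$ queries in two rounds, where the best previous bound was $O(\log(1/\delta))$ rounds, and gives the tight tradeoff for any larger number of rounds.

**ACM Classification:** F.1.2, F.2.3

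**AMS Classification:** 68Q12, 81P68

**Key words and phrases:** noisy computation, parallel quantum queries, error reduction, amplitude estimation, tradeoffs

## 1 Introduction

An algorithm that calls an unreliable subroutine many times must guard against its errors. It can pay with extra calls, by repeating each one, or with extra time, by looking at the answers before choosing which to check. The exchange between the two has been studied for decision trees [12, 21, 16]. This paper studies it for quantum query algorithms, first for computing functions of noisy bits and then for estimating the probability of an answer.

### 1.1 Noisy Boolean queries

In the classical *random noise model*, each query to an input bit is answered wrongly with probability $\varepsilon$, independently. Repetition recovers all $n$ bits with $O(n\log n)$ queries in one parallel round. Feige et al. [12] showed that PARITY needs this many queries in any number of rounds, while $O(n)$ suffice for OR. Newman [21] computed OR with $O(n)$ queries in $O(\log^* n)$ rounds and asked whether constantly many rounds are enough. Goyal and Saks [16] proved that they are not: $r$ rounds require $\Omega(n\log^{(r)}n)$ queries. They asked for a characterization of the tradeoff between rounds and queries for every Boolean function.

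The quantum version of the model was studied by Høyer, Mosca and de Wolf [17] and by Buhrman, Newman, Röhrig and de Wolf [9]. Bit $x_j$ is given by a unitary subroutine $A_j$, which may be run forwards or backwards. Its answer, if measured, is wrong with some unknown probability of at most $\varepsilon$. We call $\gamma=1-2\varepsilon$ the *advantage*. This is the noise that arises when a bounded-error algorithm, randomized or quantum, is used as a subroutine. It does not model decoherence of the hardware.

With no limit on rounds, this model is well understood. All $n$ bits can be recovered with $O(n)$ queries [9], and the purifiers of Belovs [3], Belovs, Jeffery and Yolcu [5], and Belovs and Jeffery [4] make any algorithm robust at the cost of a factor $O(1/\gamma)$. These constructions are sequential. For a constant number of rounds, we know of no earlier way to recover the input with $o(n\log n)$ queries.

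Write $Q_r(f)$ for the least number of noise-free quantum queries that compute $f$ in at most $r$ rounds with error probability at most $1/4$. Write $Q_r^\gamma(f)$ for the same quantity with subroutines of advantage $\gamma$. The function $f$ may be partial and may have any finite range. Our first result shows that in the quantum model Newman's question has a positive answer, for every function.

**Theorem 1.1.** *For every $n$ and $\gamma\in(0,1]$ there is a two-round quantum algorithm that makes $O(n/\gamma)$ queries to subroutines of advantage $\gamma$ and outputs the whole input $x\in\{0,1\}^n$ with probability at least $3/4$. In particular, $Q_2^\gamma(f)=O(n/\gamma)$ for every function $f$ of $n$ bits.*

The second round is necessary, because a single quantum round can be simulated classically.

**Theorem 1.2.** *Let $\varepsilon\in(0,1/2)$ and $\gamma=1-2\varepsilon$. Suppose a one-round quantum algorithm with $N$ queries computes $f$ with error probability $\eta$ from subroutines of advantage $\gamma$. Then for every $\eta'>\eta$, a randomized one-round decision tree with at most $N$ queries computes $f$ with error probability at most $\eta'$ in the random noise model with parameter $\varepsilon$. In particular, $Q_1^\gamma(\mathsf{OR}_n)=\Theta(n\log n)$ for fixed $\varepsilon$.*

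For general $r$, noise multiplies the number of queries by $\Theta(1/\gamma)$ and changes the number of rounds by at most a constant factor.

**Theorem 1.3.** *There is an absolute constant $C$ such that for every $f$, every $r\ge1$ and every $\gamma\in(0,1]$,*
$$Q^\gamma_{Cr}(f)\le \frac{C}{\gamma}\,Q_r(f)\qquad\text{and}\qquad Q_{Cr}(f)\le C\gamma\,Q_r^\gamma(f).$$

Without the bounds on rounds, the first inequality follows from [4], and the second from the equivalence of fractional and ordinary queries [20].

Jeffery, Magniez and de Wolf [18, Theorem 2] showed that the number of rounds of $P$ noise-free queries needed to compute a Boolean-valued $f$ is $\Theta(\mathrm{ADV}^{P\parallel}(f))$, where
$$\mathrm{ADV}^{P\parallel}(f)=\max_{G\neq0}\frac{\|G\|}{\max_{|J|\le P}\|G\circ\Delta_J\|}.$$
Here $G$ is a real matrix indexed by $f^{-1}(0)\times f^{-1}(1)$, the symbol $\circ$ denotes the entrywise product, and $\Delta_J[x,y]$ is $1$ if $x$ and $y$ differ somewhere in $J\subseteq[n]$ and $0$ otherwise. This gives the first part of the following corollary.

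**Corollary 1.4.**

1. *For every nonconstant Boolean-valued $f$, every integer $P\ge1$ and every $\gamma\in(0,1]$, the number of rounds of $\lceil P/\gamma\rceil$ queries needed to compute $f$ from subroutines of advantage $\gamma$ is $\Theta(\mathrm{ADV}^{P\parallel}(f))$.*
2. *For an absolute constant $C$, every $f$ and every Boolean-valued $g$ satisfy $Q_{Crr'}(f\circ g)\le C\,Q_r(f)\,Q_{r'}(g)$ for all $r,r'\ge1$.*
3. *The element of any given rank among $n$ elements can be found with $O(n/\gamma)$ quantum comparisons of advantage $\gamma$ in $O(1)$ rounds.*

Part 1 settles the quantum form of the characterization problem of Goyal and Saks; we do not settle the classical form. Part 2 says that parallel quantum algorithms compose with no logarithmic loss in either resource. For comparison with part 3, classical noisy comparison trees need $\Omega(n\log n)$ comparisons for the median [12], and $\Omega(\log^*n)$ rounds to find the maximum with $O(n)$ comparisons [16].

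### 1.2 Amplitude estimation

Let $p(A)$ be the probability that subroutine $A$ answers $1$, and call $s(A)=1-2p(A)$ its *bias*. Sampling estimates $p(A)$ within $\delta$ from $\Theta(1/\delta^2)$ runs, all in one round. The amplitude estimation algorithm of Brassard et al. [8] uses $O(1/\delta)$ queries, one after another. Algorithms built from separately measured runs of depth $r$ interpolate between the two, with about $1/(r\delta^2)$ queries [14, 1].

Oshio, Wada and Yamamoto [22] showed that entangling the runs does much better. They convert the bias into a phase by quantum signal processing and add up the phases of $P$ parallel runs. This takes $O(1/(\delta P)+\log P)$ rounds, and so gives $O(1/\delta)$ queries in $O(\log(1/\delta))$ rounds. We reduce the number of rounds to two, and estimate $n$ biases simultaneously with no factor $\log n$.

**Theorem 1.5.** *For every $\eta>0$ there is a constant $C$ with the following property. For all $n$ and $\delta\in(0,1]$, a two-round algorithm with at most $Cn/\delta$ queries to arbitrary subroutines $A_1,\dots,A_n$ outputs numbers $\hat s_1,\dots,\hat s_n$ such that*
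$$\Pr\big[\,|\hat s_j-s(A_j)|<\delta\text{ for all }j\,\big]\ge1-\eta .$$
*For fixed $\delta$ and $n\to\infty$, a total of $(2\pi+o(1))n/\delta$ queries gives failure probability $o(1)$.*

Thus the queries in the quadratic speedup for estimating a probability can all be made in two batches, one forwards and one backwards. Both resources are optimal: one round needs $\Omega(1/\delta^2)$ queries even for $n=1$, and any number of rounds needs $\Omega(n/\delta)$. We count only queries and their rounds, whereas [22] also bounds the depth of the other gates.

Further rounds help only when $p(A)$ is close to $0$ or $1$. The next theorem gives the whole tradeoff.

**Theorem 1.6.** *For integers $N\ge r\ge2$ and $p\in[0,1]$, let*
$$E(p)=\frac{\sqrt{p(1-p)}}{N}+\frac1{rN}.$$
*There is an algorithm with at most $r$ rounds and $N$ queries that, for every subroutine $A$, estimates $p(A)$ within $O(E(p(A)))$ with probability at least $3/4$.*

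*Conversely, for every $p$ and every algorithm with $r$ rounds and $N$ queries, there are subroutines $A,A'$ with $p(A)=p$ and $|p(A')-p|\ge E(p)/256$ on which the output distributions are within total variation distance $1/4$.*

The case $r=N$ is the bound of [8].

All our upper bounds come from one identity, Lemma 3.1. Running $A$, rotating the phase of its answer and undoing $A$ produces a phase that depends on $s(A)$, but it also leaves garbage. The conversions of [13, 22] suppress the garbage with longer sequences of queries. We allow the garbage and put the *number* of parallel runs in superposition, with Poisson weights. The garbage can then be made exactly the same for every multiple of $s(A)$ that we place in the phase, so it does not disturb the interference between these multiples.

**Organization of the paper.** Section 2 defines the model and recalls coherent states. Section 3 gives the two-round algorithm, and Section 4 the lower bound for one round. Section 5 treats arbitrary functions, and Section 6 proves the tradeoff for amplitude estimation. Section 7 lists open problems.

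## 2 Preliminaries

Fix a finite-dimensional Hilbert space $K$, a unit vector $\xi\in K$ (the start state), and a Hermitian unitary $Z$ on $K$, whose eigenvalues $+1$ and $-1$ stand for the answers $0$ and $1$. A *subroutine* is a unitary $A$ on $K$. We put
$$Z_A:=A^{-1}ZA,\qquad s(A):=\langle\xi,Z_A\xi\rangle=1-2p(A).$$

An *oracle* is a tuple $\mathbf A=(A_1,\dots,A_n)$ of subroutines. It *represents $x\in\{0,1\}^n$ with advantage $\gamma$* if $(-1)^{x_j}s(A_j)\ge\gamma$ for all $j$. The *noise-free oracle* for $x$ has $K=\mathbb C^2$, $\xi=|0\rangle$ and $A_j|b\rangle=|b\oplus x_j\rangle$.

A *query* applies the operator
$$O_{\mathbf A}:=\sum_{j=-n}^n|j\rangle\langle j|\otimes A_j,\qquad A_0:=I,\quad A_{-j}:=A_j^{-1},$$
to a *query register* $\mathcal Q=\mathbb C^{2n+1}\otimes K$. A register with index $0$ is *idle*. A *round of width $P$* applies $O_{\mathbf A}^{\otimes P}$ and counts as $P$ queries.

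An algorithm starts in a fixed state, alternates fixed unitaries with rounds, and ends with a measurement. "Fixed" means independent of the oracle. The fixed operations may depend on $(K,\xi,Z)$, but the widths may not. To compute $f$ with noise, the algorithm must succeed on every oracle that represents an input in the domain of $f$.

We allow a separable workspace of infinite dimension. This adds no power: the states reached are polynomials of bounded degree in the entries of $O_{\mathbf A}$, so they span a finite-dimensional space.

We use two standard facts. If two final states are within distance $\eta$, then the output distributions are within total variation distance $\eta$. Also, the majority of three runs reduces error probability $3/10$ to less than $1/4$.

### 2.1 Rounds of variable width

We design our algorithms in a more liberal model and then convert them. An *elastic round* applies $\bigoplus_m O_{\mathbf A}^{\otimes m}\otimes I$ to a space $\bigoplus_{m\ge0}\mathcal Q^{\otimes m}\otimes W_m$. Its *width* is the random variable that a measurement of $m$ would produce. No such measurement is made. An *elastic algorithm* is an algorithm whose rounds are elastic.

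Elastic algorithms can be run side by side, in which case their widths add. They can be controlled by another register, in which case each mean width is an average over the values of that register. They can also be run backwards, by negating the indices.

The simplest conversion cuts off the tail of the width, as in van Dam's oracle interrogation [11].

**Lemma 2.1.** *From an elastic algorithm with $r$ rounds and an integer $P\ge1$ one obtains an ordinary algorithm with $r$ rounds of width $P$, with the following property. On any oracle for which each elastic width exceeds $P$ with probability at most $\beta$, the two final states are within distance $2r\sqrt\beta$.*

*Proof.* Change each round so that it acts as the identity on the summands with $m>P$. One ordinary round of width $P$ implements the new operator: add $P-m$ idle registers if $m\le P$, and submit only idle registers otherwise. On the state reached by the elastic algorithm, the old and new operators give results within distance $2\sqrt\beta$. Since all operators are unitary, these errors add over the rounds. □

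### 2.2 Coherent states

The following notions are standard [15]. Let $\mathcal F(K):=\bigoplus_{m\ge0}K^{\otimes m}$. For $v\in K$ of any norm, the *coherent state* of $v$ is the unit vector
$$\mathcal C(v):=e^{-\|v\|^2/2}\bigoplus_{m\ge0}\frac{v^{\otimes m}}{\sqrt{m!}} .$$
In this state $m$ is Poisson with mean $\|v\|^2$. Summing the exponential series gives
$$\langle\mathcal C(v),\mathcal C(w)\rangle=\exp\!\big(-\tfrac12\|v-w\|^2+i\,\mathrm{Im}\langle v,w\rangle\big).\tag{2.1}$$

For a unitary $U$ on $K$, put $\Gamma(U):=\bigoplus_mU^{\otimes m}$. Then
$$\Gamma(U)\,\mathcal C(v)=\mathcal C(Uv).\tag{2.2}$$
Each of $\Gamma(A_j)$ and $\Gamma(A_j^{-1})$ is one elastic round: attach the index $j$ or $-j$ to every copy of $K$, query, and remove the indices.

For $u\in K$, the *displacement* $D(u)$ is defined by
$$D(u)\,\mathcal C(v):=e^{-i\,\mathrm{Im}\langle u,v\rangle}\,\mathcal C(u+v).\tag{2.3}$$
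By (2.1) this map preserves inner products. It therefore extends to a unitary on the closed span of the coherent states, and we let it act as the identity on the orthogonal complement. We only use displacements by known multiples of $\xi$. These are fixed unitaries and cost no queries.

### 2.3 Other notation

The letter $i$ is the imaginary unit, inner products are antilinear in the first argument, and $[n]=\{1,\dots,n\}$. Constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in our results are absolute unless a parameter is said to be fixed.

## 3 Upper bound for two rounds

### 3.1 The phase lemma

The following procedure acts on $\mathcal F(K)$ and uses one subroutine $A$. Its parameters are a real *frequency* $\omega$ and a number $c>0$.

> $\mathsf{KICK}(\omega,c)$
>
> Put $a:=\omega/c$, $\ \lambda:=a^2+c^2$ and $V:=(aI+icZ)/\sqrt\lambda$.
>
> 1. Apply $D(\sqrt\lambda\,\xi)$.
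> 2. (First round.) Apply $\Gamma(A)$.
> 3. Apply $\Gamma(V)$.
> 4. (Second round.) Apply $\Gamma(A^{-1})$.
> 5. Apply $D(-a\xi)$.

The operator $V$ is unitary because $Z$ is Hermitian and $Z^2=I$.

Here is the idea. Write $V=e^{i\varphi Z}$ and suppose that $\varphi$ is small. Each of roughly $\lambda$ copies gains a phase of about $\varphi s(A)$, and fails to return to $\xi$ with probability of order $\varphi^2$. If no failure were allowed, we would need $\lambda\varphi^2\ll1$. The total phase $\lambda\varphi s(A)$ would then be at most of order $\sqrt\lambda$, which is the classical rate. Instead we hold $\lambda\sin^2\varphi=c^2$ constant as the frequency varies. Because the number of copies is Poisson, the failed copies are then in the same state for every frequency. Obtaining an exact phase from displacements is familiar from the geometric phase gates of ion traps [24].

**Lemma 3.1 (Phase lemma).** *$\mathsf{KICK}(\omega,c)$ maps $\mathcal C(0)$ to*
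$$e^{i\omega s(A)}\;\mathcal C(icZ_A\xi).$$
*The width of each of its two rounds is Poisson with mean $c^2+\omega^2/c^2$.*

*Proof.* By (2.2) and (2.3), the states after Steps 1 to 4 are
$$\mathcal C(\sqrt\lambda\,\xi),\qquad \mathcal C(\sqrt\lambda\,A\xi),\qquad \mathcal C(aA\xi+icZA\xi),\qquad \mathcal C(a\xi+icZ_A\xi).$$
Each argument has squared norm $\lambda$, which gives the widths. Step 5 changes the argument to $icZ_A\xi$ and multiplies the state by
$$\exp\!\big(i\,\mathrm{Im}\langle a\xi,\;a\xi+icZ_A\xi\rangle\big)=e^{iac\,s(A)}=e^{i\omega s(A)}.\qquad\square$$

The garbage $\mathcal C(icZ_A\xi)$ does not depend on $\omega$. Two more rounds remove it, which we will need in Section 5.

**Corollary 3.2.** *For every real $\omega$ there is a four-round elastic procedure $\mathsf{PHASE}(\omega)$ that maps $\mathcal C(0)$ exactly to $e^{i\omega s(A)}\mathcal C(0)$. Its mean widths sum to $6|\omega|$.*

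*Proof.* For $\omega=0$ do nothing. Otherwise put $c=\sqrt{|\omega|}$ and apply $\mathsf{KICK}(\omega,c)$ followed by the inverse of $\mathsf{KICK}(0,c)$. The mean widths are $2|\omega|,2|\omega|,|\omega|,|\omega|$. □

### 3.2 Proofs of Theorems 1.5 and 1.1

We use the phase to move a pointer. Its state space is $L^2(\mathbb R/2\pi\mathbb Z)$, with position $\theta\in(-\pi,\pi]$ and orthonormal basis $|k\rangle:=e^{-ik\theta}/\sqrt{2\pi}$ for $k\in\mathbb Z$. For $\delta\in(0,1]$ let
$$h(\theta):=\begin{cases}\delta^{-1/2}\cos\dfrac{\pi\theta}{2\delta}&\text{if }|\theta|<\delta,\\[1ex] 0&\text{otherwise,}\end{cases}$$
and write $h=\sum_kh_k|k\rangle$. This is the window used in optimal phase estimation [10], with the roles of position and frequency exchanged. The function $h$ is continuous and piecewise smooth, so Parseval's identity gives
$$\sum_k|h_k|^2=\|h\|^2=1,\qquad\sum_kk^2|h_k|^2=\|h'\|^2=\Big(\frac\pi{2\delta}\Big)^2.\tag{3.1}$$

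> $\mathsf{ESTIMATE}(\delta)$
>
> Put $c:=\sqrt{\pi/(2\delta)}$. Controlled on the basis state $|k\rangle$ of the pointer, apply $\mathsf{KICK}(k,c)$.

**Lemma 3.3.** *$\mathsf{ESTIMATE}(\delta)$ has two elastic rounds and maps $h\otimes\mathcal C(0)$ to*
$$h\big(\,\cdot-s(A)\big)\otimes\mathcal C(icZ_A\xi).$$
*The width of each round has mean $\pi/\delta$, and its distribution depends only on $\delta$.*

*Proof.* By Lemma 3.1 the final state is
$$\Big(\sum_kh_ke^{iks(A)}|k\rangle\Big)\otimes\mathcal C(icZ_A\xi),$$
and the first factor is $h$ translated by $s(A)$. The width is distributed as follows: choose $k$ with probability $|h_k|^2$, then draw a Poisson variable with mean $c^2+k^2/c^2$. By (3.1) its mean is $c^2+c^4/c^2=\pi/\delta$. □

The translated window lies inside $[-2,2]$, so it does not wrap around the circle. A measurement of $\theta$ therefore gives $|\theta-s(A)|<\delta$ *with probability one*. This is why we need no union bound over the subroutines.

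*Proof of Theorem 1.5.* Run $\mathsf{ESTIMATE}(\delta)$ for $A_1,\dots,A_n$ side by side, and let $\hat s_j$ be the measured position of the $j$th pointer. This elastic algorithm never fails, and each of its two rounds has mean width $\pi n/\delta$.

Put $P=\lceil16\pi n/(\eta^2\delta)\rceil$. By Markov's inequality each width exceeds $P$ with probability at most $\eta^2/16$. Lemma 2.1 gives an ordinary two-round algorithm with $2P$ queries and failure probability at most $\eta$.

For fixed $\delta$, each width is a sum of $n$ independent copies of a random variable with mean $\pi/\delta$. By the weak law of large numbers, there is $P=(1+o(1))\pi n/\delta$ that is exceeded with probability $o(1)$. Lemma 2.1 now gives the last assertion. □

*Proof of Theorem 1.1.* Apply Theorem 1.5 with $\delta=\gamma$ and $\eta=1/4$. If $|\hat s_j-s(A_j)|<\gamma$, then $\hat s_j$ has sign $(-1)^{x_j}$. □

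## 4 Lower bound for one round

The second round of $\mathsf{KICK}$ is useful because it acts on states that the first round produced. A one-round algorithm has no such states. We choose subroutines whose outputs lie in a place the algorithm cannot guess, so that it can only generate samples, and we add random phases to make those samples classical. Oracles of this form are a known device for relating queries to copies of a state; see, e. g., [19].

**Lemma 4.1.** *Fix a one-round quantum algorithm with $N$ queries, and let $\zeta>0$. There is a randomized classical algorithm that makes at most $N$ nonadaptive tosses of $n$ coins and has the following property. For all $p_1,\dots,p_n\in[0,1]$, if coin $j$ shows $1$ with probability $p_j$, then its output distribution is within total variation distance $\zeta$ of an average of output distributions of the quantum algorithm on oracles with $p(A_j)=p_j$ for all $j$.*

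*Proof.* Choose an integer $M>N$ with $\sqrt{N/M}\le\zeta$. Let $K$ have an orthonormal basis consisting of $\xi$ and the vectors $|b,u\rangle$ for $b\in\{0,1\}$ and $u\in[M]$. Put $Z\xi=\xi$ and $Z|b,u\rangle=(-1)^b|b,u\rangle$.

Let $\Psi$ be the state just before the round; it does not depend on the oracle. Let $\Pi_u$ project onto the basis states in which some query register holds $|0,u\rangle$ or $|1,u\rangle$. Since $\sum_u\|\Pi_u\Psi\|^2\le N$, we can fix $u$ with $\|\Pi_u\Psi\|^2\le N/M$. Replace $\Psi$ by the normalization of $(I-\Pi_u)\Psi$. The trace distance between the two states is $\|\Pi_u\Psi\|\le\zeta$, so it suffices to simulate the modified algorithm exactly.

Choose independent uniform complex numbers $z_{j,b}$ of modulus one, and put
$$\psi_j:=\sqrt{1-p_j}\,z_{j,0}|0,u\rangle+\sqrt{p_j}\,z_{j,1}|1,u\rangle .$$
Let $A_j$ exchange $\xi$ with $\psi_j$ and fix every vector orthogonal to both. Then $A_j^{-1}=A_j$ and $p(A_j)=p_j$.

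Write $\Psi=\sum_{\mathbf m}\Psi_{\mathbf m}$, where $\mathbf m=(m_1,\dots,m_n)$ and $m_j$ counts the query registers holding $|j\rangle\otimes\xi$ or $|{-j}\rangle\otimes\xi$. Thus $\sum_jm_j\le N$. The round replaces each such $\xi$ by $\psi_j$ and changes nothing else. It therefore produces
$$\sum_{\mathbf m}\ \sum_{\mathbf 0\le\mathbf k\le\mathbf m}\ \prod_{j}\left[\sqrt{\binom{m_j}{k_j}p_j^{k_j}(1-p_j)^{m_j-k_j}}\;z_{j,0}^{m_j-k_j}z_{j,1}^{k_j}\right]\Psi_{\mathbf m,\mathbf k}.$$
Here $\Psi_{\mathbf m,\mathbf k}$ is obtained from $\Psi_{\mathbf m}$ as follows. For each $j$, the $m_j$ copies of $\xi$ are replaced by the normalized sum of all arrangements of $k_j$ copies of $|1,u\rangle$ and $m_j-k_j$ copies of $|0,u\rangle$.

The vector $\Psi_{\mathbf m,\mathbf k}$ does not depend on the $p_j$ or the $z_{j,b}$. Since the label $u$ does not occur in $\Psi$, the original basis state can be read off from any of its replacements. Hence $\|\Psi_{\mathbf m,\mathbf k}\|=\|\Psi_{\mathbf m}\|$.

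Distinct pairs $(\mathbf m,\mathbf k)$ carry distinct monomials in the $z_{j,b}$. Averaging the density matrix over these phases therefore removes all cross terms. The resulting mixture is sampled by the following classical algorithm. Choose $\mathbf m$ with probability $\|\Psi_{\mathbf m}\|^2$, toss coin $j$ exactly $m_j$ times, and let $k_j$ be the number of ones. Then draw the output from the distribution that the quantum algorithm would produce from the normalization of $\Psi_{\mathbf m,\mathbf k}$. □

*Proof of Theorem 1.2.* Apply Lemma 4.1 with $\zeta=\eta'-\eta$. Take $p_j=\varepsilon$ if $x_j=0$ and $p_j=1-\varepsilon$ if $x_j=1$. A toss of coin $j$ is then a noisy query to $x_j$, and every oracle in the lemma represents $x$ with advantage $\gamma$. This proves the first assertion.

For fixed $\varepsilon$, a randomized one-round tree that computes $\mathsf{OR}_n$ with error probability less than $1/4$ needs $\Omega(n\log n)$ queries [16, Lemma 4.2 and Theorem 4.3]. Three parallel runs reduce the quantum error from $1/4$ to $5/32$, so this bound applies to $Q_1^\gamma(\mathsf{OR}_n)$. Repetition gives the matching upper bound. □

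Since estimating the bias of a coin within $\delta$ takes $\Omega(1/\delta^2)$ tosses, Lemma 4.1 also gives the one-round lower bound stated after Theorem 1.5.

## 5 Tradeoffs for arbitrary functions

We prove each inequality of Theorem 1.3 by an exact elastic simulation. The error in Lemma 2.1 grows with the number of rounds, so we first need a better conversion to ordinary algorithms.

### 5.1 From mean width to fixed width

The next lemma is the conversion from Las Vegas to Monte Carlo algorithms of Belovs and Yolcu [6] (see also [5]), applied to the operator $O_{\mathbf A}^{\otimes P}$. We give their argument in our setting.

**Lemma 5.1.** *Suppose an elastic algorithm has $r$ rounds, whose mean widths sum to at most $\mu>0$ on every oracle in a family $\mathcal A$. Let $P\ge1$ be an integer, let $\eta>0$, and put $L:=\min\{\mu,\ r+\mu/P\}$. Then an ordinary algorithm with $\lceil4L/\eta^2\rceil$ rounds of width $P$ reproduces the output distribution within total variation distance $\eta$ on every oracle in $\mathcal A$.*

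*Proof.* Split elastic round $t$ into steps $\ell=1,2,\dots$. Step $\ell$ acts on the summands with $m>(\ell-1)P$. It applies $O_{\mathbf A}^{\otimes P}$ to their $\ell$th batch of $P$ query registers, padded with idle registers if necessary. After $\ell$ steps the summands with $m\le\ell P$ are finished, so the states converge to the state after the round.

Let $v_{\mathbf A}^{t,\ell}$ be the padded component of the state that is submitted in this step, and put $v_{\mathbf A}:=\bigoplus_{t,\ell}v^{t,\ell}_{\mathbf A}$. This vector lies in a space of the form $\mathcal V=\mathcal Q^{\otimes P}\otimes W$. If $m_t$ is the width of round $t$, then
$$\|v_{\mathbf A}\|^2=\sum_{t,\ell}\Pr[m_t>(\ell-1)P]=\sum_t\mathbb E\big[\lceil m_t/P\rceil\big]\le L .$$

Write $R_{\mathbf A}$ for $O_{\mathbf A}^{\otimes P}\otimes I$ on $\mathcal V$. Let $\sigma$ and $\tau_{\mathbf A}$ be the initial and final states of the elastic algorithm, in its state space $\mathcal H$. The inner product of the states for two oracles changes only in the steps, and only through the submitted components. Summing these changes gives
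$$\langle\tau_{\mathbf A},\tau_{\mathbf B}\rangle-\langle\sigma,\sigma\rangle=\langle R_{\mathbf A}v_{\mathbf A},R_{\mathbf B}v_{\mathbf B}\rangle-\langle v_{\mathbf A},v_{\mathbf B}\rangle\qquad(\mathbf A,\mathbf B\in\mathcal A).$$
So the families $\sigma\oplus R_{\mathbf A}v_{\mathbf A}$ and $\tau_{\mathbf A}\oplus v_{\mathbf A}$ have the same inner products. After enlarging $\mathcal H$ if necessary, there is a fixed unitary $U$ on $\mathcal H\oplus\mathcal V$ with
$$U(\sigma\oplus R_{\mathbf A}v_{\mathbf A})=\tau_{\mathbf A}\oplus v_{\mathbf A}\qquad\text{for all }\mathbf A\in\mathcal A.\tag{5.1}$$

Put $T=\lceil4L/\eta^2\rceil$. The new algorithm works in the direct sum of $T$ copies of $\mathcal H$ and one copy of $\mathcal V$. It starts in $T^{-1/2}(\sigma\oplus\dots\oplus\sigma\oplus0)$. For $q=1,\dots,T$, it applies $R_{\mathbf A}$ to the summand $\mathcal V$, which takes one round of width $P$, and then applies $U$ to the $q$th copy of $\mathcal H$ together with $\mathcal V$.

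If we added $T^{-1/2}v_{\mathbf A}$ to the initial state, then by (5.1) the final vector would be exactly $T^{-1/2}(\tau_{\mathbf A}\oplus\dots\oplus\tau_{\mathbf A}\oplus v_{\mathbf A})$. The true final state is therefore within $2\sqrt{L/T}\le\eta$ of $T^{-1/2}(\tau_{\mathbf A}\oplus\dots\oplus\tau_{\mathbf A}\oplus0)$. The algorithm ends by measuring which summand it is in and applying the original measurement. □

**Corollary 5.2.** *Suppose an elastic algorithm with $r$ rounds and mean widths summing to at most $\mu$ computes $f$ with error probability at most $1/4$ on a family of oracles. Then so does an ordinary algorithm with $O(r)$ rounds and $O(\mu+1)$ queries.*

*Proof.* We may assume $\mu>0$. Take $P=\lceil\mu/r\rceil$ and $\eta=1/20$ in Lemma 5.1. If $\mu\le r$, then $P=1$ and $L\le\mu\le r$. Otherwise $P\le2\mu/r$ and $L\le2r$. In both cases, take the majority of three runs. □

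### 5.2 Proof of Theorem 1.3

**Lemma 5.3.** *A noise-free round of width $P$ on input $x$ can be simulated exactly by four elastic rounds on any oracle that represents $x$ with advantage $\gamma$. The mean widths sum to at most $4\pi P/\gamma$.*

*Proof.* Give each of the $P$ query registers an ancilla in the state $h\otimes\mathcal C(0)$, with $\delta=\gamma$. If the register holds $|j,b\rangle$ with $j\ne0$, apply $\mathsf{ESTIMATE}(\gamma)$ for $A_{|j|}$ to the ancilla. By Lemma 3.3, the pointer is now supported on $\theta>0$ if $x_{|j|}=0$, and on $\theta<0$ if $x_{|j|}=1$.

Flip $b$ if $\theta<0$. This adds $x_{|j|}$ to $b$ and leaves the ancilla unchanged. Running $\mathsf{ESTIMATE}(\gamma)$ backwards then restores the ancilla exactly. Each of the four rounds has mean width at most $\pi/\gamma$ per register. □

**Lemma 5.4.** *For each $\gamma\in(0,1]$ there are oracles $\mathbf A(x)$ on $K=\mathbb C^2$, representing $x$ with advantage $\gamma$, such that:*

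1. *$\|O_{\mathbf A(x)}-O_{\mathbf A(y)}\|\le2\gamma$ for all $x,y$, and*
2. *a round of width $P$ on $\mathbf A(x)$ can be simulated exactly by four noise-free elastic rounds whose mean widths sum to at most $6\gamma P$.*

*Proof.* Let $Y,Z$ be the Pauli matrices and $\xi=(|0\rangle+|1\rangle)/\sqrt2$. Put $\varphi=\frac12\arcsin\gamma\le\gamma$ and
$$A_j:=\exp\!\big(i\varphi(-1)^{x_j}Y\big).$$
Then $s(A_j)=(-1)^{x_j}\sin2\varphi=(-1)^{x_j}\gamma$. Assertion 1 follows from $\|A_j-I\|\le\varphi$.

A round of width $P$ is diagonal in the basis that specifies, for each register $\ell\in[P]$, its index $j_\ell$ and an eigenvalue $y_\ell\in\{\pm1\}$ of $Y$. Fix such a basis state. Let $S$ be the set of registers that are not idle, and put $\sigma_\ell=y_\ell\,\mathrm{sign}(j_\ell)$. The round multiplies the state by
$$\exp\Big(i\varphi\sum_{\ell\in S}\sigma_\ell(-1)^{x_{|j_\ell|}}\Big).\tag{5.2}$$

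If $S$ is empty there is nothing to do. Otherwise, consider the subroutine $B$ that starts from the uniform superposition of $|\ell,0\rangle$ over $\ell\in S$, adds $x_{|j_\ell|}$ to the answer bit, and negates that bit if $\sigma_\ell=-1$. Each of $B$ and $B^{-1}$ takes one noise-free query, and (5.2) equals $e^{i\varphi|S|s(B)}$.

So we apply $\mathsf{PHASE}(\varphi|S|)$ for $B$ to an ancilla in the state $\mathcal C(0)$, controlled on the basis state. By Corollary 3.2, this produces the phase (5.2) and restores the ancilla. The mean widths sum to at most $6\varphi P$. □

*Proof of Theorem 1.3.* If $f$ is constant, all the quantities are zero. Assume it is not.

For the first inequality, apply Lemma 5.3 to each round of an optimal noise-free algorithm. This gives an elastic algorithm with at most $4r$ rounds and $\mu=4\pi Q_r(f)/\gamma\ge1$. Now use Corollary 5.2.

For the second, take an optimal noisy algorithm with $N=Q_r^\gamma(f)$ queries and run it on the oracles $\mathbf A(x)$. By Lemma 5.4(2) and Corollary 5.2, there is a noise-free algorithm with $O(r)$ rounds and $O(\gamma N+1)$ queries. By Lemma 5.4(1), the final states of the noisy algorithm on any two inputs are within $2\gamma N$. For inputs with different values of $f$, this distance is at least $1/2$. Hence $\gamma N\ge1/4$, and the additive term can be dropped. □

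Since PARITY needs $\Omega(n)$ noise-free quantum queries [2], the second inequality shows that Theorems 1.1 and 1.5 use the optimal number of queries, up to a constant factor, for any number of rounds.

*Proof of Corollary 1.4.* For part 1, put $P'=\lceil P/\gamma\rceil\le2P/\gamma$. By Lemma 5.3, $r$ noise-free rounds of width $P$ become $4r$ noisy elastic rounds with $\mu\le4\pi rP'$. By Lemma 5.4, $r$ noisy rounds of width $P'$ become $4r$ noise-free elastic rounds with $\mu\le12rP$. Apply Lemma 5.1 with $\eta=1/20$ and with width $P'$ or $P$ respectively, and take the majority of three consecutive runs. In both cases $L=O(r)$, so the two round complexities agree up to a constant factor. The theorem of [18] finishes the proof.

For part 2, the unitary part of an optimal $r'$-round algorithm for $g$, run on the $j$th block of the input, is a subroutine of advantage $1/2$. One query to these subroutines or their inverses takes at most $2r'$ rounds and $2Q_{r'}(g)$ noise-free queries. Substitute this into the noisy algorithm for $f$ given by Theorem 1.3.

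For part 3, the index of the element of a given rank is a partial function of the $\binom n2$ comparison bits. Reischuk [23] computes it with a randomized noise-free tree that uses $O(1)$ rounds and $O(n)$ comparisons. Apply Theorem 1.3. □

## 6 Tradeoffs for amplitude estimation

Throughout this section we write $s(A)=\cos\alpha$ with $\alpha\in[0,\pi]$. Then $p=p(A)=\sin^2(\alpha/2)$ and $\sin\alpha=2\sqrt{p(1-p)}$.

*Proof of Theorem 1.6.* **Upper bound.** For integers $d,P\ge1$, we give an algorithm with $O(d)$ rounds, $O(dP)$ queries and error
$$O\Big(\frac{\sin\alpha}{dP}+\frac1{d^2P}\Big).\tag{6.1}$$
This suffices. If $r$ is at least a large constant $C_0$, take $d=\lfloor r/C_0\rfloor$ and $P=\lfloor N/r\rfloor$. If $2\le r<C_0$, then $E(p)=\Theta(1/N)$, and Theorem 1.5 gives the result, which is trivial when $N$ is bounded.

The algorithm first locates $\alpha$ roughly, and then uses Theorem 1.5 to estimate $\cos k\alpha$ for a suitable $k$ of order $d$.

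*Step 1.* Sequential amplitude estimation with $O(M)$ queries returns $\tilde\alpha\in[0,\pi]$ such that $|\tilde\alpha-\alpha|\le2\pi/M$ with probability at least $8/\pi^2$ [8, Theorem 12 and its proof]. Run it with $M=\lceil20\pi d\rceil$. With that probability, $\alpha$ lies in
$$J:=\Big[\tilde\alpha-\frac1{10d},\ \tilde\alpha+\frac1{10d}\Big]\cap[0,\pi].$$
Replacing $Z$ by $-Z$ if necessary, which exchanges $p$ and $1-p$, we may assume $\tilde\alpha\le\pi/2$.

*Step 2.* We choose an integer $k\in[d,3d]$ such that, provided $\alpha\in J$, every $\beta$ in the interior of $J$ satisfies
$$\frac{\sin\beta}{k\,|\sin k\beta|}=O\Big(\frac{\sin\alpha}d+\frac1{d^2}\Big).\tag{6.2}$$

If $\tilde\alpha\le1/d$, take $k=d$. Then $0<k\beta\le1.1$, so $\sin k\beta\ge2k\beta/\pi$, and the left side of (6.2) is at most $\pi/(2d^2)$.

If $\tilde\alpha>1/d$, the numbers $k\tilde\alpha$ for $d\le k\le3d$ span an interval longer than $\pi/2$, in steps of at most $\pi/2$. One of them therefore lies in $[\pi/4,3\pi/4]$ modulo $\pi$, and we take that $k$. Since $|k\beta-k\tilde\alpha|\le0.3$, we have $|\sin k\beta|\ge0.4$. Also $\sin\beta\le\sin\alpha+1/(5d)$, and (6.2) follows.

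*Step 3.* The operator $G=(2|\xi\rangle\langle\xi|-I)Z_A$ acts on the span of $\xi$ and $Z_A\xi$ as a rotation by $\alpha$, so $\langle\xi,G^k\xi\rangle=\cos k\alpha$. The Hadamard test of $G^k$ is thus a subroutine with bias $\cos k\alpha$ that makes $2k$ sequential queries. Apply Theorem 1.5 to it with $n=1$, $\delta=1/P$ and $\eta=1/20$, and call the result $\hat s$. This takes $O(d)$ rounds and $O(dP)$ queries.

*Step 4.* Choose $\hat\alpha\in J$ minimizing $|\cos k\hat\alpha-\hat s|$, and output $(1-\cos\hat\alpha)/2$.

Steps 1 and 3 both succeed with probability at least $8/\pi^2-1/20>3/4$. In that case $|\cos k\hat\alpha-\cos k\alpha|\le2/P$. If $\hat\alpha\neq\alpha$, Cauchy's mean value theorem gives a $\beta$ strictly between them with
$$|\cos\hat\alpha-\cos\alpha|=\frac{\sin\beta}{k\,|\sin k\beta|}\;|\cos k\hat\alpha-\cos k\alpha|.$$
Together with (6.2), this proves (6.1).

**Lower bound.** We use the hybrid argument of Bennett et al. [7] twice. The second use is essentially Zalka's bound for parallel search [25].

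By symmetry assume $p\le1/2$. Put $M=64rN$ and $K=\mathbb C^M\otimes\mathbb C^2$. Let $\xi$ be the uniform superposition of the states $|u,0\rangle$, and let $Z$ read the last qubit. Given angles $\alpha_1,\dots,\alpha_M$, consider the subroutine that rotates the last qubit by $\alpha_u/2$ in block $u$. It answers $1$ with probability $\frac1M\sum_u\sin^2(\alpha_u/2)$. Let $A$ have all its angles equal to $\alpha$.

First let $A'$ have all its angles equal to $\alpha+1/(2N)$. The two query operators differ by at most $1/(4N)$ in norm, so the final states are within $1/4$. For $0\le t\le1/2$ we have $\sin(\alpha+t)\ge\sin\alpha\cos t\ge\frac12\sin\alpha$. Hence
$$p(A')-p=\frac12\int_0^{1/(2N)}\sin(\alpha+t)\,dt\ \ge\ \frac{\sqrt{p(1-p)}}{4N}.$$

Next let $A'$ differ from $A$ only in having $\alpha_u=\pi$ for a single $u$. Then
$$p(A')-p=\frac{1-p}M\ge\frac1{128\,rN}.$$
Let $\Psi_t$ be the state before round $t$ on $A$, and let $P_t$ be the width of that round. Let $\Pi_u$ project onto the states in which one of its query registers lies in block $u$. The rounds for $A$ and $A'$ agree on the kernel of $\Pi_u$, so the final states are within $2\sum_t\|\Pi_u\Psi_t\|$. Since $\sum_u\|\Pi_u\Psi_t\|^2\le P_t$, the average of this bound over $u$ is at most
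$$2\sum_{t=1}^r\sqrt{P_t/M}\le2\sqrt{rN/M}=\frac14 .$$
So for some $u$ the final states are within $1/4$.

One of the two choices of $A'$ satisfies $p(A')-p\ge E(p)/256$. □

## 7 Future work

We have not bounded the number or the depth of the gates between the rounds. The main operation to implement is the last displacement in $\mathsf{KICK}$, which coherently changes the number of registers in the state $\xi$. Can Theorem 1.5 be achieved with nearly linearly many additional gates in logarithmic depth?

Theorem 1.3 loses a constant factor in the number of rounds, and Theorem 1.2 shows that some loss is necessary when $r=1$. The best factor for large $r$ is not known. Another open question is how the two-round cost of recovering the input depends on the failure probability $\eta$, where parallel repetition gives a factor $O(\log(1/\eta))$.

Finally, our algorithms rely on undoing the subroutine, which a classical decision tree cannot do. The problem of Goyal and Saks of characterizing the classical tradeoff for every Boolean function remains open.
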